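# Sharp limits on finite-vertex approximations to the circular ensemble, with applications to transport through a chaotic cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar diagrams for an average over the unitary group contain vertices ($U$-cycles) of every length. We determine how closely the transmission matrix of a chaotic cavity with ideal leads can be imitated, in the limit of many channels, by an isotropic ensemble that has the correct conductance and only vertices of length at most $k$, with adjustable weights. The smallest error in the shot noise is of order $1/\ln k$, and the errors that can occur at this order are classified. For equal leads the largest Fano factor is $1/4-[1+o(1)]/(2\ln k)$. As a corollary, the smallest fourth free cumulant of a symmetric distribution with unit variance and no free cumulants beyond order $2k$ is $-1/2+[1+o(1)]/\ln k$.

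## I. Introduction

The conductance and the shot noise of a phase-coherent conductor are fixed by the eigenvalues $T_n$ of $tt^\dagger$, where $t$ is the transmission matrix. The conductance is $\sum_nT_n$ in units of $2e^2/h$, and the noise is measured by the Fano factor $\mathcal F=1-\sum_nT_n^2/\sum_nT_n$. For a chaotic cavity with two ideal leads, $t$ is an $N_1\times N_2$ block of a matrix from the circular ensemble of dimension $N=N_1+N_2$. We abbreviate

$$g=N_1N_2/N,\qquad \ell=4N_1N_2/N^2. \tag{1.1}$$

To leading order in $N$ the conductance is $g$, the Fano factor is $\ell/4$, and the $T_n$ fill the interval $[1-\ell,1]$ [1,2].

If the elements of $t$ are replaced by independent Gaussian variables, the conductance survives, but the Fano factor drops to zero and the eigenvalues extend to $1+\sqrt\ell$. Brouwer and Beenakker [3] went beyond this approximation with a diagrammatic method in which a $U$-cycle of length $c$ acts as a vertex of weight $W_c$. The Gaussian approximation retains only $c=1$. Their Dyson equation for the density of transmission eigenvalues contains all $c$. One may ask how much can be achieved with the lengths $c\le k$ if the weights are readjusted to compensate for the missing vertices.

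For a scalar random variable there is nothing between these extremes, since by Marcinkiewicz's theorem a distribution with finitely many nonzero cumulants is Gaussian [4]. The $W_c$, however, are free cumulants [5], and Bercovici and Voiculescu showed that the theorem then fails [6]. Chistyakov and Götze gave a topological criterion for a finite sequence to consist of the free cumulants of a distribution, and solved it for four cumulants [7] (see also Ref. [8]). In that case the fourth free cumulant can be lowered to $-1/12$ at unit variance. As far as we know, the dependence of such bounds on the number of cumulants has not been determined.

In this paper we find it for large $k$, with the limit $N\to\infty$ taken first at fixed $\ell$. Over all isotropic ensembles with conductance $g$ and no vertices longer than $k$,

$$\sup\mathcal F=\frac\ell4\left(1-\frac{2\ell+o(1)}{\ln k}\right),\qquad \inf T_{\max}=1+\frac{2\ell+o(1)}{\ln k}, \tag{1.2}$$

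where $T_{\max}$ is the upper edge of the eigenvalue density. A small relative error $\delta$ in the shot noise thus requires $\exp\{[2\ell+o(1)]/\delta\}$ vertices. Behind Eq. (1.2) is a complete description of the errors of order $1/\ln k$.

Section II collects the formulas we need and states the main theorem. The lower bound is proved in Sec. III, and ensembles that attain it are constructed in Sec. IV. Section V treats the cavity, including weights that do not belong to any ensemble. Section VI treats other blocks of a unitary matrix and free cumulants. We use three classical tools: the area method for univalent functions [9], Carleman's differential inequality [10], and polynomial approximation by interpolation [11]. The idea of recovering a distribution from a level curve of its inverse Green function is taken from Refs. [6,7]. Distributions with a univalent Green function are studied in Ref. [12].

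## II. Planar diagrams with finitely many vertices

Let $X$ be a random $N_1\times N_2$ matrix, with $N_1\le N_2$. It is called isotropic if its distribution is invariant under multiplication by unitary matrices on either side. To leading order in $N$, such an ensemble is described by the density $\rho$ of the eigenvalues $T$ of $XX^\dagger$.

By a *density* we mean any positive measure of mass $N_1$ with bounded support in $[0,\infty)$, not concentrated at $0$. Every density arises from an isotropic ensemble: prescribe the singular values and draw the singular vectors from the Haar measure.

The Green functions of $XX^\dagger$ and $X^\dagger X$ have the traces $\operatorname{tr}F=\int\rho(dT)/(z-T)$ and $\operatorname{tr}F'=\operatorname{tr}F+(N_2-N_1)/z$. The trace of the Dyson equation in Sec. VI C of Ref. [3] is

$$m=\sum_{c\ge1}W_cw^c,\qquad m=z\operatorname{tr}F-N_1,\qquad w=\frac{(N_1+m)(N_2+m)}{z}. \tag{2.1}$$

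Since $w$ is a local coordinate at $z=\infty$, Eq. (2.1) defines real weights $W_c$ for every density. Up to normalization they are the rectangular free cumulants of Ref. [5]. We say that $\rho$ has *order $k$* if $W_c=0$ for all $c>k$. For a block of an $M\times M$ matrix from the circular ensemble, the series sums to [3]

$$m^2+Mm=w,\qquad W_1=M^{-1},\quad W_2=-M^{-3},\ \ldots \tag{2.2}$$

It is convenient to work with

$$f=\frac{N_1N_2}{w},\qquad P=1+\frac{2m}N,\qquad\text{so that}\qquad P^2=1-\ell+\frac{\ell z}{f}. \tag{2.3}$$

The function $f$ is analytic and nonzero outside $[0,T_{\max}]$, because $\operatorname{tr}F$ and $\operatorname{tr}F'$ are. Expansion of Eq. (2.1) gives

$$f=z-\gamma-\frac bz+O(z^{-2}),\qquad \gamma=NW_1,\qquad b=N_1N_2(W_1^2+NW_2), \tag{2.4}$$

$$\int T\rho(dT)=g\gamma,\qquad \int T^2\rho(dT)=g\left[(1-\ell/4)\gamma^2+b\right]. \tag{2.5}$$

A rescaling of $T$ does not change the order, so we may normalize $\gamma=1$. The conductance is then $g$, and $\mathcal F=\ell/4-b$. The cavity, which is the case $M=N$ of Eq. (2.2), has

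$$f_\infty=z-1,\qquad P_\infty=\left(1+\frac{\ell}{z-1}\right)^{1/2}. \tag{2.6}$$

Now let $\rho$ have order $k$. Then $P=p(f)$, where $p(Y)$ is a real polynomial in $1/Y$ of degree at most $k$ with $p(\infty)=1$. By Eq. (2.3) and analytic continuation,

$$z=Z(f(z)),\qquad Z(Y)=\ell^{-1}Y\left[p(Y)^2-1+\ell\right], \tag{2.7}$$

for all $z\notin[0,T_{\max}]$. Hence $f$ is injective. Since it commutes with complex conjugation, it is real only for real $z$, and so it maps the upper half-plane into itself. Its Nevanlinna representation is

$$f(z)=z-\gamma-\int\frac{\nu(dt)}{z-t}, \tag{2.8}$$

with $\nu$ a positive measure of mass $b$ on $[0,T_{\max}]$. We have $b>0$, because $b=0$ would make $1+\ell\gamma/Y$ the square of $p$. From $f>0$ on $(T_{\max},\infty)$ we also obtain

$$T_{\max}-\gamma\ \ge\int\frac{\nu(dt)}{T_{\max}-t}\ \ge\ \frac b{T_{\max}}. \tag{2.9}$$

The measure $\nu$ describes the deviation from the cavity. Consider densities of orders $k_n\to\infty$ with $\gamma=1$ and with $b_n\ln k_n$ bounded. If $\nu_n\ln k_n$ converges vaguely (against continuous functions of compact support), we call the limit $\sigma$ an *error profile*. Along such a sequence, Eq. (2.3) gives for nonreal $z$

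$$\operatorname{tr}F_n=\operatorname{tr}F_\infty+\frac1{\ln k_n}\left[\frac{g}{(z-1)^2P_\infty(z)}\int\frac{\sigma(dt)}{z-t}+o(1)\right]. \tag{2.10}$$

**Theorem.** *Let $\sigma$ be a finite positive measure on $[0,\infty)$, with absolutely continuous part $\sigma(t)\,dt$. Let $t_-$ and $t_+$ be the infimum and supremum of $\operatorname{supp}\sigma\cup[1-\ell,1]$. Then $\sigma$ is an error profile if and only if*

$$\int_{t_-}^1\frac{dt}{\sigma(t)}\le2\qquad\text{and}\qquad\int_1^{t_+}\frac{dt}{\sigma(t)}\le2. \tag{2.11}$$

*Every such $\sigma$ is attained by a sequence with $k_n=n$ and uniformly bounded supports.*

The geometry behind the theorem is as follows. The values omitted by $f$ form a narrow channel along the real axis, which contains the only pole of $p$. The function $p$ is bounded on the banks, yet it must be large at the far end of the channel in order to imitate the branch cut of $P_\infty$. This requires a degree that is exponential in the ratio of length to width.

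## III. Lower bound

### A. Width of the channel

Take a density of finite order with $\gamma=1$ and $b\le1$. Let $\Omega$ be the image of $f$, on which $Z=f^{-1}$. The difference $d=f-z+1$ obeys $|d|\le b/|\operatorname{Im}z|$. Rouché's theorem on the disc $|z-Y-1|\le\sqrt b$ therefore gives

$$Y\in\Omega\quad\text{and}\quad|Z(Y)-Y-1|<\sqrt b\qquad\text{if }|\operatorname{Im}Y|>2\sqrt b. \tag{3.1}$$

We write $Y=x+iy$ and define

$$e(x)=\int_{-\infty}^\infty\left|\mathbf 1_\Omega(Y)Z'(Y)-1\right|^2dy. \tag{3.2}$$

This is positive, since $Z'\not\equiv1$.

The function $e$ bounds the width of the channel. Suppose that $x\pm iy_0\notin\Omega$, and consider the segment joining these two points. Note that $\operatorname{Im}Z$ tends to zero at the boundary of $\Omega$. On each component of the part of the segment inside $\Omega$, the integral of $\operatorname{Re}Z'=\partial_y\operatorname{Im}Z$ therefore vanishes. By the Cauchy–Schwarz inequality, each component contributes at least its length to $e(x)$. The rest of the segment contributes exactly its length. Hence $e(x)\ge2y_0$.

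Integrating $Z'-1$ vertically from $|y|=3\sqrt b$, and using Eq. (3.1) and Cauchy–Schwarz, we conclude that

$$Y\in\Omega\quad\text{and}\quad|Z(Y)-Y-1|\le3\qquad\text{if }e(x)\le1,\ |y|>e(x)/2. \tag{3.3}$$

Next we relate $e$ to $\nu$. Let $\chi\ge0$ be smooth with compact support, and let $S_R$ be the strip $|\operatorname{Im}z|<R$. A change of variables gives

$$\int\chi e\,dx=\int_{\mathbb C\setminus\Omega}\chi(x)\,d^2Y+\lim_{R\to\infty}\int_{S_R}\chi(\operatorname{Re}f)\left(|f'|^2-2\operatorname{Re}f'+1\right)d^2z.$$

The first integral and the term $|f'|^2$ together give the integral of $\chi(x)$ between the images of the lines $\operatorname{Im}z=\pm R$. This equals $2R\int\chi+O(1/R)$. The term with $\operatorname{Re}f'$ is a total derivative along each horizontal line and gives $-4R\int\chi$. Thus

$$\int\chi e\,dx=\lim_{R\to\infty}\int_{S_R}\left[\chi(\operatorname{Re}f)-\chi(\operatorname{Re}z-1)\right]d^2z. \tag{3.4}$$

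Let $V$ be a vertical strip containing every $z$ for which $\operatorname{Re}z-1$ is within distance $1$ of the support of $\chi$. Outside $V$ the integrand vanishes unless $|d|\ge1$. The area $\alpha$ of the set $|d|\ge1$ satisfies $\alpha\le\int_{|d|\ge1}|d|\le2b\sqrt{\pi\alpha}$, so this region contributes $O(b^2)$.

Inside $V$ the integrand is $\chi'(\operatorname{Re}z-1)\operatorname{Re}d+O(|d|^{3/2})$. By Jensen's inequality $\int_V|d|^{3/2}=O(b^{3/2})$, because $\int_V|z-t|^{-3/2}d^2z$ is bounded uniformly in $t$. The integral of $\operatorname{Re}(z-t)^{-1}$ along a vertical line is $\pi\operatorname{sgn}(\operatorname{Re}z-t)$. We arrive at

$$\int\chi(x)e(x)\,dx=2\pi\int\chi(t-1)\,\nu(dt)+O(b^{3/2}), \tag{3.5}$$

with a constant that depends only on $\chi$.

### B. Growth along the channel

**Lemma 1.** *Let $p_n$ be polynomials in $1/Y$ of degree at most $k_n$, with $p_n(\infty)=1$. Let $x_0\neq0$ be real, let $I$ be a closed interval strictly between $x_0$ and $0$, and let $\theta_n>0$ be measurable functions on measurable sets $E_n\subset I$. Assume:*

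*(i) For a constant $K>1$, one has $|p_n(x+iy)|\le K$ if $|y|\ge1$, and also if $x\in E_n$ and $|y|>\theta_n(x)/2$.*

*(ii) The supremum of $|p_n|$ over every disc centered at $x_0$ tends to infinity.*

*Then*

$$\pi\int_{E_n}\frac{dx}{\theta_n(x)}\le\ln k_n+O(1). \tag{3.6}$$

*Proof.* We use Carleman's method. By the reflection $Y\to-Y$ we may assume $x_0<0$. Choose $\delta>0$ with $I\subset[x_0+2\delta,-2\delta]$.

Let $h$ be smooth and convex, with $h(s)=0$ for $s\le0$ and $0<h(s)\le s$ for $s>0$. The function $u=h(\ln|p_n/K|)$ is smooth, nonnegative and subharmonic for $Y\ne0$. It vanishes for $|y|\ge1$ and near infinity. For $x<0$ put $H(x)=\int u^2dy$. Subharmonicity and an integration by parts give

$$H''\ge2\int(u_x^2+u_y^2)\,dy.$$

If $u(x,\cdot)$ is supported in an interval of length $\theta$, then $\int u_y^2dy\ge(\pi/\theta)^2H$. With $\theta=2$ we obtain $H''\ge H$, and hence $H'\ge0$. With $\theta=\theta_n(x)$ we obtain

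$$H''\ge\frac{4\pi}{\theta_n}\int uu_x\,dy=\frac{2\pi}{\theta_n}H'\qquad\text{on }E_n. \tag{3.7}$$

By (ii), for large $n$ there is a point within $\delta$ of $x_0$ where $u\ge1$. The mean-value inequality for $u^2$, on the disc of radius $\delta$ around that point, gives

$$H'(x_0+2\delta)\ge\int_{x_0-2\delta}^{x_0+2\delta}H\,dx\ge\pi\delta^2.$$

On the other hand, $p_n$ is a polynomial in $\lambda=1-2i/Y$. It is bounded by $K$ on the disc $|\lambda|\le1$, which corresponds to $y\ge1$. Hence $|p_n|\le K\max(1,|\lambda|)^{k_n}$, and

$$H'(-2\delta)\le H(-\delta)/\delta=O(k_n^2).$$

Integration of $H''/H'$ from $x_0+2\delta$ to $-2\delta$ now yields Eq. (3.6). ∎

### C. Necessity of condition (2.11)

Take a sequence with error profile $\sigma$. Then $b_n\to0$, and $Z_n\to Y+1$ off the real axis by Eq. (3.1). We claim that assumption (ii) holds at $x_0\ne0$ if either $x_0\in(-\ell,0)$ or $x_0+1\in\operatorname{supp}\sigma$.

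Suppose it fails. By Montel's theorem a subsequence of the $p_n$ converges uniformly on a disc around $x_0$, and $Z_n\to Y+1$ on that whole disc. The limit of the $p_n$ is real on the real axis and has the square $1+\ell/Y$. This excludes $x_0\in(-\ell,0)$.

Furthermore, for large $n$ in the subsequence, $Z_n$ has an analytic inverse on a fixed disc around $x_0+1$, real on the real axis. By Eq. (2.7) and $f_n\to z-1$, this inverse agrees with $f_n$ near a point in the upper half of the disc, and hence in all of that half. Thus $\nu_n$ vanishes on a fixed interval around $x_0+1$. This excludes $x_0+1\in\operatorname{supp}\sigma$ and proves the claim.

Now let $\psi\ge0$ be smooth, with compact support in $(t_-,1)$ or in $(1,t_+)$. By the claim we can choose $x_0$ and $I$ such that (ii) holds and $I$ contains the support of $\psi(x+1)$. Put $E_n=\{x\in I:e_n(x)\le1\}$ and $\theta_n=e_n$. Assumption (i) follows from Eqs. (2.7), (3.1) and (3.3). By Eq. (3.5) the measure of $I\setminus E_n$ tends to zero.

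Into the Cauchy–Schwarz inequality

$$\left(\int_{E_n}\psi(x+1)\,dx\right)^2\le\int\psi(x+1)^2e_n\,dx\ \int_{E_n}\frac{dx}{e_n}$$

we substitute Eqs. (3.5) and (3.6). In the limit we find

$$\left(\int\psi\,dt\right)^2\le2\int\psi^2\,\sigma(dt). \tag{3.8}$$

By approximation in $L^2(dt+\sigma)$, this extends to bounded Borel functions $\psi\ge0$ with compact support in the same interval. Take $\psi=1/[\sigma(t)+\delta]$ on a compact subinterval, and set it to zero on a Lebesgue null set that carries the singular part of $\sigma$. Then $\int\psi^2\sigma(dt)\le\int\psi\,dt$, so $\int\psi\,dt\le2$. Monotone convergence gives Eq. (2.11).

## IV. Construction of ensembles that attain the bound

### A. From a conformal map to a density

Fix an interval $[a,L]$, with $a=0$ if $\ell=1$ and $a>0$ if $\ell<1$. The map

$$J(\xi)=\tfrac12(L+a)+A(\xi+1/\xi),\qquad A=\tfrac14(L-a),$$

takes $|\xi|>1$ conformally onto the complement of $[a,L]$. We call a function $Y(\xi)$ *$\eta$-admissible* if, on $|\xi|>1-\eta$, it is analytic, is real on the real axis, and satisfies

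$$|Y-J|\le1/\eta,\qquad|Y|\ge\eta,\qquad|Y(\xi)-Y(\xi')|\ge\eta|\xi-\xi'|. \tag{4.1}$$

If $\ell<1$ we also require $Q(-1)\le-\eta$, where $Q=(1-\ell)Y+\ell J$.

The number of vertices will be controlled by a hyperbolic distance. We normalize the metric to $2|d\varphi|/(1-|\varphi|^2)$ on the unit disc. Analytic maps contract this metric. Its density is at most twice the inverse distance to the boundary, and it equals $\pi/\theta$ on the midline of a strip of width $\theta$.

**Lemma 2.** *There are constants $C_0$ and $\eta_0$, depending only on $\ell,a,L$, with the following property. Let $Y$ be $\eta$-admissible with $\eta<\eta_0$, and put $\tau=\eta^{C_0}$. Let $\Gamma_j$ be the image of the circle $|\xi|=1-j\tau$, for $j=1,2,3$. Let $D$ be the largest hyperbolic distance from $0$ to a point of $\Gamma_3$, measured in the interior of $\Gamma_2$. Then for every $k\ge e^D/\tau$ there is a density of order $k$ such that, with $\omega=\exp(-ke^{-D})$,*

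$$|T_{\max}-L|\le\omega,\qquad\left|f(z)-Y(J^{-1}(z))\right|\le\frac\omega{|z|}\quad\text{for }\operatorname{dist}(z,[0,L])\ge\eta. \tag{4.2}$$

The proof is given in the Appendices. In particular, $f$ and $Y\circ J^{-1}$ have the same coefficient $\gamma$, and their coefficients $b$ differ by at most $\omega$.

### B. Smooth profiles

Let $L\ge1$, and let $a<1-\ell$ if $\ell<1$. Consider a profile

$$\sigma(t)=q(t)\sqrt{(t-a)(L-t)},\qquad \mathcal I\equiv\max\left(\int_a^1\frac{dt}\sigma,\ \int_1^L\frac{dt}\sigma\right)<2, \tag{4.3}$$

where $q$ is a polynomial that is positive on $[a,L]$. For $t=J(e^{i\phi})$ and $0\le\phi\le\pi$, we can write $\pi\sigma(t)=\sum_js_j\sin j\phi$ as a finite sum. It is at least $c_0\sin\phi$ for some $c_0>0$. We define

$$Y(\xi)=J(\xi)-\gamma-\varepsilon s(\xi),\qquad s(\xi)=\sum_js_j\xi^{-j}=\int\frac{\sigma(t)\,dt}{J(\xi)-t},\qquad\varepsilon=\frac1{\ln k}. \tag{4.4}$$

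Put $c_1=c_0/(20A)$. If $L>1$ we take $\gamma=1$. If $L=1$ we fix $\gamma$ by the condition $Y(1-c_1\varepsilon)=0$, so that

$$\gamma=1-\varepsilon\int\frac{\sigma(t)\,dt}{1-t}+O(\varepsilon^2). \tag{4.5}$$

We first check that $Y$ is $\varepsilon^3$-admissible for small $\varepsilon$. For $|\xi|,|\xi'|\ge1-2c_1\varepsilon$, consider

$$\frac{Y(\xi)-Y(\xi')}{\xi-\xi'}=A\left(1-\frac1{\xi\xi'}\right)-\varepsilon\,\frac{s(\xi)-s(\xi')}{\xi-\xi'}. \tag{4.6}$$

The last quotient is bounded, so the modulus of (4.6) is at least $\varepsilon$ unless $\xi\xi'=1+O(\varepsilon)$. In that case $\xi$ and $\xi'$ lie within $O(\varepsilon)$ of a pair $e^{\pm i\phi}$. The real part of (4.6) is then at least $-5Ac_1\varepsilon+c_0\varepsilon-O(\varepsilon^2)\ge c_0\varepsilon/2$. Thus (4.6) is bounded below in modulus by a multiple of $\varepsilon$, and $Y$ is injective in this region.

If $L=1$, comparison with the zero at $1-c_1\varepsilon$ bounds $|Y|$ below by a multiple of $\varepsilon^2$ on $|\xi|>1-\varepsilon^3$. If $L>1$, then $Y$ can be small only near the two nonreal points where $J=1$. There Eq. (4.6) with $\xi'=\bar\xi$ bounds $|\operatorname{Im}Y|$ below by a multiple of $\varepsilon$. Finally, $Q(-1)=a-(1-\ell)+O(\varepsilon)$. This proves admissibility.

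Next we estimate $D$. The map $Y$ takes the annulus $1-2c_1\varepsilon<|\xi|<1-2\tau$ into the interior of $\Gamma_2$. Fix a small $\delta>0$. Moving first radially and then along the circle $|\xi|=1-c_1\varepsilon$, we can join any point of $\Gamma_3$ to a point

$$Y\left((1-c_1\varepsilon)e^{\pm i\phi}\right),\qquad\delta\le\phi\le\pi-\delta, \tag{4.7}$$

by a path of hyperbolic length $O(\ln\varepsilon^{-1})+O(\delta/\varepsilon)$. The constants do not depend on $\delta$. If $L=1$, the origin can be joined to such a point in the same way.

For $\phi$ in this range, magnify the plane by $1/\varepsilon$ around $t-1$, where $t=J(e^{i\phi})$. Uniformly in $\phi$, the interior of $\Gamma_2$ eventually contains any given compact part of the strip $|y|<\pi\sigma(t)$. The hyperbolic density at $t-1$ is therefore at most $[1+o(1)]/[2\varepsilon\sigma(t)]$.

The magnified point (4.7) has a bounded real part, and its imaginary part tends to $\pm[\pi\sigma(t)-2Ac_1\sin\phi]$. It stays in a compact part of the strip, hence at a bounded hyperbolic distance from $t-1$. We complete the path along the real axis, and let first $\varepsilon$ and then $\delta$ tend to zero. The result is

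$$D\le\left[\tfrac12\mathcal I+o(1)\right]\ln k. \tag{4.8}$$

Since $\mathcal I<2$ and $1/\tau$ is a power of $\ln k$, the condition $k\ge e^D/\tau$ holds for all large $k$, and $\omega\ln k\to0$. For $L>1$, Lemma 2 thus provides densities of order $k$ with $\gamma=1$, uniformly bounded supports, and error profile $\sigma$. For $L=1$ it provides densities with $T_{\max}=1+o(\varepsilon)$ and with $\gamma$ given by Eq. (4.5).

### C. General profiles

Let $\sigma$ satisfy Eq. (2.11). Then $t_+$ is finite, by the Cauchy–Schwarz inequality. We approximate $\sigma$ weakly in four steps.

1. Multiply $\sigma$ by a factor slightly above $1$, so that both inequalities become strict.
2. Average it over the cells of a fine partition of $[t_-,t_+]$ that has $1$ as a node. This gives a positive step function, and by Cauchy–Schwarz the integrals (2.11) do not increase.
3. Move the endpoints slightly, so that $L>1$, and $0<a<1-\ell$ if $\ell<1$. Smooth the steps to obtain a positive continuous function $\sigma_0$.
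4. Let $q$ approximate $\min\{R,\ \sigma_0/\sqrt{(t-a)(L-t)}\}$ uniformly, with $R$ large.

By dominated convergence, the last two steps change the integrals arbitrarily little. Hence $\sigma$ is a weak limit of profiles (4.3) with $L>1$ and uniformly bounded supports. A diagonal sequence completes the proof of the theorem.

## V. Application to a chaotic cavity

### A. Shot noise and largest transmission eigenvalue

Any sequence with $\gamma=1$ and bounded $b_n\ln k_n$ has a subsequence with an error profile $\sigma$. By Eq. (2.11) and Cauchy–Schwarz, along that subsequence

$$\liminf b_n\ln k_n\ge\int_{1-\ell}^1\sigma(t)\,dt\ge\tfrac12\ell^2. \tag{5.1}$$

The profile $\sigma=\ell/2$ on $[1-\ell,1]$ satisfies Eq. (2.11), so the bound is attained. Since $\mathcal F=\ell/4-b$, this proves the first half of Eq. (1.2).

Suppose next that $(T_{\max}-1)\ln k_n$ is bounded. By Eq. (2.9) so is $b_n\ln k_n$, and along a subsequence with profile $\sigma$,

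$$\liminf\,(T_{\max}-1)\ln k_n\ge\int_{1-\ell}^1\frac{\sigma(t)\,dt}{1-t}\ge\frac12\left(\int_{1-\ell}^1\frac{dt}{\sqrt{1-t}}\right)^2=2\ell. \tag{5.2}$$

For the converse we use Sec. IV B with $L=1$. We apply step 4 of Sec. IV C to $\sigma_0=(1+\delta)\sqrt{(1-a)(1-t)}$, which has

$$\int_a^1\frac{dt}{\sigma_0}=\frac2{1+\delta},\qquad\int_a^1\frac{\sigma_0\,dt}{1-t}=2(1+\delta)(1-a).$$

We then divide $T$ by the value (4.5) of $\gamma$. Letting $\delta\to0$ and $a\to1-\ell$ proves the second half of Eq. (1.2).

### B. Weights that do not belong to an ensemble

Simply deleting the weights (2.2) with $c>k$ preserves the first $k$ moments. For $k\ge2$ it never yields a density for the cavity, since it leaves $b=0$. One might hope that such unphysical weights still give a good Green function. We show that they too need exponentially many vertices to resolve the spectrum.

Let $m$ be the function (2.1) of the cavity. We say that real weights $W_1,\dots,W_k$ *resolve the scale $\eta$* if Eq. (2.1), with these weights only, has a solution $\tilde m$ that is analytic for $\operatorname{dist}(z,[0,1])\ge\eta$, vanishes at infinity, and satisfies there

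$$\left|\frac{N_1+\tilde m}{N_1+m}-1\right|\le\eta^2. \tag{5.3}$$

The left-hand side is the relative error of $\operatorname{tr}F$. The smallest $k$ for which such weights exist obeys

$$\ln k=\frac{\pi\ell+o(1)}{2\eta},\qquad\eta\to0. \tag{5.4}$$

For the lower bound, note that $\operatorname{Re}P_\infty>0$ implies $|N_2+m|\ge|N_1+m|$. Hence $\tilde f/(z-1)=1+O(\eta^2)$. The difference $\tilde f-z+1$ is analytic at infinity, so it is $O(\eta^2)$ throughout the region by the maximum principle. By Rouché's theorem, $Z(Y)=Y+1+O(\eta^2)$ for $|y|\ge\eta+C\eta^2$, with $C$ a constant.

Along any sequence $\eta\to0$, assumption (ii) of Lemma 1 then holds for every $x_0\in(-\ell,0)$, by the argument of Sec. III C. Assumption (i) holds with $E_n=I$ and $\theta_n=2\eta+2C\eta^2$. Letting $I$ exhaust $(-\ell,0)$ gives the lower bound.

For the upper bound we apply Appendix A to $P=(1+\ell/Y)^{1/2}$, with $\tau=\eta$. We take for $\Gamma_j$ the curve at distance $(1-j\delta)\eta$ from $[-\ell,0]$, with $\delta$ small and fixed. Inside $\Gamma_2$, the hyperbolic density is $O(1/\eta)$ on this segment, and at most $[\pi+o(1)]/[2(1-2\delta)\eta]$ on compact parts of its interior. The curve $\Gamma_3$ lies at a bounded hyperbolic distance from the segment. Hence $D\le[\pi\ell+o(1)]/[2(1-2\delta)\eta]$.

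With $k=\lceil e^D/\eta\rceil$, both $|p-P|$ and $|Z-Y-1|$ are at most $e^{-1/\eta}$ outside $\Gamma_1$. By Rouché's theorem, $Z$ has an analytic inverse $\tilde f$ on $\operatorname{dist}(z,[0,1])\ge\eta$, within $e^{-1/\eta}$ of $z-1$. Then $\tilde m=\frac12N[p(\tilde f)-1]$ solves Eq. (2.1) and is exponentially close to $m$. Since $|N_1+m|$ is bounded below by a power of $\eta$, Eq. (5.3) holds. Letting $\delta\to0$ gives Eq. (5.4).

## VI. Application to other blocks and to free cumulants

Equations (2.4) and (1.2) show that, over all densities of order $k$,

$$\inf\frac{NW_2}{W_1^2}=-1+\frac{2\ell+o(1)}{\ln k}. \tag{6.1}$$

An $N_1\times N_2$ block of an $M\times M$ matrix from the circular ensemble has $NW_2/W_1^2=-N/M$. The transmission matrix, with $N=M$, separates two regimes.

(a) *If $N_1+N_2>M$, the density of the block is not a weak limit of densities of finite order.* Such a limit would inherit $\operatorname{Im}f\ge0$ in the upper half-plane, and hence $b\ge0$, whereas the block has $b<0$.

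For the whole matrix ($N_1=N_2=M$), normalize $\int T\rho(dT)=M$. Equations (2.5) and (6.1) then give, over densities of order $k$,

$$\inf\ \frac1M\int(T-1)^2\rho(dT)=\frac12+\frac{1+o(1)}{\ln k}. \tag{6.2}$$

This mean squared violation of unitarity equals $1$ in the Gaussian approximation. No finite set of vertices removes half of it.

(b) *If $N_1+N_2<M$, there are densities of order $k$ for which each moment converges to that of the block exponentially fast in $k$.* By Eq. (2.2),

$$z=\frac{(N_1+m)(N_2+m)}{m(M+m)}.$$

This map has degree two. Its critical points are a maximum at some $m_-\in(-M,0)$ and a minimum at some $m_+>0$, with values $a<L$. Hence $z=J(\xi)$, where $\xi$ is the Möbius function of $m$ that sends $m_\pm$ to $\pm1$ and $0$ to $\infty$. The region $|\xi|\ge1$ corresponds to the disc with diameter $[m_-,m_+]$.

If $N_1=N_2$, then $m_-=-N/2$ and $a=0$. Otherwise $z$ and $dz/dm$ are positive at $m=-N/2$, so that $m_->-N/2$ and $a>0$. In both cases the disc lies in the half-plane $\operatorname{Re}m>-M/2$, where $Y=N_1N_2/[m(M+m)]$ is injective and nonzero. If $\ell<1$, then $Q=Y(1+2m/N)^2$ is negative at $\xi=-1$. Thus $Y$ is $\eta$-admissible for a fixed small $\eta$, and Lemma 2 applies with a fixed $D$. This proves (b).

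Finally, let $N_1=N_2$. The symmetrized distribution of $\sqrt T$ is then an arbitrary symmetric distribution with bounded support and nonzero variance. Equation (2.1) becomes the defining relation of its free cumulants, with $\kappa_{2c}=N_1^{2c-1}W_c$. Over all such distributions with $\kappa_2=1$ and $\kappa_j=0$ for $j>2k$, we obtain

$$\inf\kappa_4=-\frac12+\frac{1+o(1)}{\ln k},\qquad\inf r^2=2+\frac{4+o(1)}{\ln k}, \tag{6.3}$$

where $r$ is the radius of the support. The value $-1/12$ of Ref. [7] is the first of these infima at $k=2$.

## VII. Summary

We determined how far the Gaussian approximation to the circular ensemble can be improved, at leading order in the number of channels, by finitely many vertices with adjustable weights. For the transmission matrix of a cavity with ideal leads, the error in the shot noise decays as $1/\ln k$ at best. The possible error profiles are exactly those that satisfy Eq. (2.11). Smaller blocks of a unitary matrix can be approximated exponentially fast, and larger blocks cannot be approximated at all. The resummation of all $U$-cycles in Ref. [3] therefore has no efficient finite substitute. We have not considered tunnel barriers, or the corrections in $1/N$ that describe weak localization and conductance fluctuations.

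## Appendix A: Approximation by polynomials in $1/Y$

In the Appendices, $X\lesssim X'$ means $X\le\eta^{-C}X'$ for a fixed $C$ and all small $\eta$. Let $\tau$ be a fixed positive power of $\eta$.

Let $\Gamma_1,\Gamma_2,\Gamma_3$ be nested rectifiable Jordan curves around $0$, symmetric about the real axis, with $\Gamma_3$ innermost. Let $P$ be analytic on and outside $\Gamma_3$ and real on the real axis, with $P(\infty)=1$. Assume that the lengths of the curves, the inverses of their mutual distances, and $\max_{\Gamma_3}|P|$ are all $\lesssim1$. Define $D$ and $\omega$ as in Lemma 2, and let $k\ge e^D/\tau$. Then $\omega\le e^{-1/\tau}$ is smaller than any power of $\eta$.

Let $\varphi$ map the interior of $\Gamma_2$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. On $\Gamma_3$ we have $|\varphi|\le\tanh(D/2)\le\exp(-2e^{-D})$, so $|\varphi|^k\le\omega^2$.

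Let $\Phi$ be the principal part of $\varphi^{-k}$ at $0$, which is a Faber polynomial in $1/Y$. The integral

$$\frac1{2\pi i}\oint_{\Gamma_2}\frac{\varphi(t)^{-k}\,dt}{Y-t}$$

equals $\Phi(Y)$ outside $\Gamma_2$ and $\Phi(Y)-\varphi(Y)^{-k}$ inside. Since $|\varphi|=1$ on $\Gamma_2$, we have $|\Phi|\lesssim(1+|Y|)^{-1}$ on and outside $\Gamma_1$, and $|\Phi|\ge\frac12\omega^{-2}$ on $\Gamma_3$.

Hermite's interpolation formula

$$p(Y)=1+\frac1{2\pi i}\oint_{\Gamma_3}\left(1-\frac{\Phi(Y)}{\Phi(t)}\right)\frac{P(t)\,dt}{Y-t} \tag{A1}$$

defines a real polynomial in $1/Y$ of degree at most $k$, with $p(\infty)=1$. Without the term $\Phi(Y)/\Phi(t)$, the right-hand side would equal $P(Y)$ outside $\Gamma_3$. Therefore

$$|p(Y)-P(Y)|\lesssim\omega^2(1+|Y|)^{-2}\qquad\text{on and outside }\Gamma_1. \tag{A2}$$

## Appendix B: Proof of Lemma 2

**1. The function to be approximated.** Cauchy's estimate gives $|Y'|\lesssim1$ for $|\xi|\ge1-\eta/2$. Equation (4.1) with $\xi'=\bar\xi$ gives $\operatorname{Im}Y\ge\eta\operatorname{Im}\xi$ in the upper half-plane, the sign being fixed at infinity. We also have $Y(1)\ge\eta$ and $Y(-1)\le-\eta$.

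We claim that $P=(Q/Y)^{1/2}$, with $P(\infty)=1$, is analytic on $|\xi|>1-4\tau$ if $C_0$ is large enough. For $\ell=1$ we have $Q=A(\xi+1)^2/\xi$, so $P=(1+1/\xi)(A\xi/Y)^{1/2}$.

For $\ell<1$, on the upper unit semicircle $\operatorname{Im}Q\ge(1-\ell)\eta\sin\phi$, while $Q(1)\ge\ell L$ and $Q(-1)\le-\eta$. Hence $|Q|\gtrsim1$ on the unit circle, and $Q$ winds once around $0$. As $Q$ has a simple pole at infinity, it has no zeros outside the circle. As $|Q'|\lesssim1$, it has none within $4\tau$ of the circle either. This proves the claim, and clearly $|P|\lesssim1$.

On the open upper semicircle,

$$\operatorname{Im}P^2=-\ell J\,\frac{\operatorname{Im}Y}{|Y|^2}<0.$$

Since $P>0$ on $[1,\infty)$, it follows that $\operatorname{Im}P<0$ on the semicircle, with $|\operatorname{Im}P|\gtrsim J\sin\phi$. The factor $J$ is $\gtrsim1$, except when $\ell=1$ and $\phi$ is so close to $\pi$ that $\operatorname{Re}Y<0$. In that case $\operatorname{Re}P^2\le0$, and so $|\operatorname{Im}P|\ge|P|/\sqrt2\gtrsim\sqrt J\gtrsim\sin\phi$. In all cases

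$$-\operatorname{Im}P(e^{i\phi})\gtrsim\sin\phi,\qquad0\le\phi\le\pi. \tag{B1}$$

We regard $P$ as a function of $Y$ and apply Appendix A. Put $\tilde P(\xi)=p(Y(\xi))$ and $\tilde Z(\xi)=Z(Y(\xi))$, with $Z$ as in Eq. (2.7). Since $\tilde Z-J=Y(\tilde P^2-P^2)/\ell$, we obtain

$$|\tilde P-P|\lesssim\omega^2|\xi|^{-2},\qquad|\tilde Z-J|\lesssim\omega^2|\xi|^{-1}\qquad\text{for }|\xi|\ge1-\tau. \tag{B2}$$

**2. Positivity.** For an analytic function $G$ that is real on the real axis, write $G^\flat=\operatorname{Im}G/\operatorname{Im}\xi$. Near the real axis this equals $\int_0^1\operatorname{Re}G'(\operatorname{Re}\xi+it\operatorname{Im}\xi)\,dt$, which also defines it on the axis. By Cauchy's estimates and Eq. (B2), the differences $\tilde Z^\flat-J^\flat$ and $\tilde P^\flat-P^\flat$ and their gradients are $\lesssim\omega^2$ on the ring $\big||\xi|-1\big|\le\tau/2$.

Now $J^\flat=A(1-|\xi|^{-2})$. The zeros of $\tilde Z^\flat$ in the ring therefore form a single continuous curve $|\xi|=R(\phi)$, with $|R-1|\lesssim\omega^2$. By Eq. (B1), $\tilde P^\flat<0$ on this curve.

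Let $\mathcal D$ be the part of the upper half-plane outside the curve. On its boundary $\operatorname{Im}\tilde Z=0$ and $\operatorname{Im}\tilde P\le0$. At infinity $\tilde Z-J\to0$ and $\tilde P\to1$. By the maximum principle, $\operatorname{Im}\tilde Z>0$ and $\operatorname{Im}\tilde P<0$ in $\mathcal D$. Thus $\tilde Z$ is a proper map from $\mathcal D$ to the upper half-plane. It takes large values only once, so it is a conformal bijection.

The function $m=\frac12N(\tilde P\circ\tilde Z^{-1}-1)$ is bounded, has a negative imaginary part, and is $O(1/z)$. Its boundary values are nonreal precisely between $\tilde a=\tilde Z(-R(\pi))$ and $\tilde L=\tilde Z(R(0))$, and these points lie within $\omega$ of $a$ and $L$. Hence

$$m(z)=\int\frac{\mu(dT)}{z-T},$$

where $\mu$ is a positive measure without atoms whose support is $[\tilde a,\tilde L]$.

**3. Normalization.** If $\ell<1$, then $\tilde a>0$. For $z\le0$ we have $Y<0$, so $\tilde P^2=1-\ell+\ell z/Y$ stays positive. Thus $\tilde P=+\sqrt{1-\ell}$ at $z=0$.

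If $\ell=1$, then $P(-1)=0$, and $|P'(-1)|\gtrsim1$ by Eq. (B1). So $\tilde P$ has a real zero within $\omega$ of $-1$. At that zero $\tilde Z=Y\tilde P^2$ and $\tilde Z^\flat=\tilde Z'$ both vanish. It is therefore the point $-R(\pi)$. Hence $\tilde a=0$, and $\tilde P=0$ at $z=0$.

In both cases $m(0)=\frac12N(\sqrt{1-\ell}-1)=-N_1$. Letting $z\uparrow0$, we see that $\rho(dT)=\mu(dT)/T$ has mass $N_1$. So $\rho$ is a density, with $T_{\max}=\tilde L$, and $m$ is its function (2.1).

By Eq. (2.3), its function $f$ is $Y\circ\tilde Z^{-1}$. Since $1+2m/N=p(f)$, the density has order $k$. Finally, Eq. (4.2) follows from Eq. (B2), because the derivative of $Y\circ J^{-1}$ is $\lesssim1$ at distance at least $\eta/2$ from $[0,L]$. ∎
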